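\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The F{\"o}llmer flow via the posterior mean]{A Short Proof of Lipschitz Transport along the F{\"o}llmer Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Gao, Huang, Jiao, Kang and Liu introduced the F{\"o}llmer flow, which carries the standard Gaussian measure to a target measure in unit time. We give a short proof of their theorems on its well-posedness and on the Lipschitz constant of its terminal map. For every class of targets they consider, the flow is a rescaling of one equation whose velocity is a posterior mean. The change of variables formula then keeps each trajectory away from the boundary of the support as time tends to $1$. The proof needs neither the Cram{\'e}r--Rao inequality nor the hypothesis of semi-log-convexity, and it shows that the terminal map is a diffeomorphism onto the interior of the support.
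\end{abstract}

\keywords{F{\"o}llmer flow, Lipschitz transport maps, well-posedness, Gaussian mixtures.}

\maketitle

\section{Introduction}

Poincar{\'e} and log-Sobolev inequalities govern the concentration of a probability measure and the convergence of many algorithms that sample from it. The standard Gaussian measure $\gamma_d$ satisfies both with constants independent of the dimension, and so does its image under a map with a dimension-free Lipschitz constant. It is therefore useful to know which measures are such images. The model result is Caffarelli's contraction theorem \cite{Caf}: if $\nu=e^{-U}\diff x$ and $\nabla^2U\succeq\kappa\Id\succ0$, the optimal transport map from $\gamma_d$ to $\nu$ is $\kappa^{-1/2}$-Lipschitz.

Dai, Gao, Huang, Jiao, Kang and Liu \cite{DGHJKL} obtain a transport map by solving an explicit ordinary differential equation on $[0,1]$, the F{\"o}llmer flow. Their main results assert that the equation is well posed on the closed interval and that its time-one map is Lipschitz. The targets are strongly log-concave measures, semi-log-concave measures with bounded support, and Gaussian mixtures.

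In this work we give a simpler proof of these results, under fewer hypotheses. We start from the equation
\begin{equation}\label{eq:intro}
\frac{\diff z}{\diff s}=\E[\,Y\mid sY+G=z\,],
\end{equation}
where $G\sim\gamma_d$ is independent of $Y$, and $Y$ is drawn from the target or, for a Gaussian mixture, from the mixing measure. The right-hand side is smooth, also at $s=0$, and its Jacobian is $s$ times a covariance matrix. One upper bound on this matrix thus gives existence, uniqueness and the Lipschitz estimate together. The F{\"o}llmer flow is a rescaling of \eqref{eq:intro}. A Gaussian mixture is reached at a finite value of $s$, so nothing remains to be proved in that case. The other targets are reached at $s=\infty$. For them we show that the Lipschitz estimate itself forces each trajectory into the interior of the support, where the velocity field is regular.

\subsection{Related work}
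Transport along the heat flow goes back to \cite{OV,KM}. The Lipschitz constants below are those of Mikulincer and Shenfeld \cite{MS}. The idea of combining Gr{\"o}nwall's inequality with two bounds on a posterior covariance, one from the support and one from the Brascamp--Lieb inequality, is also theirs \cite{MSB,MS}, and we keep it. Other targets are treated in \cite{Nee,BP,Ste}. In \cite{MS,Nee,BP} the transport map is extracted from approximate maps by compactness. Chewi, Eichinger and Pooladian \cite{CEP} construct it as an $L^2(\gamma_d)$ limit for any target with a finite second moment. These limiting constructions do not address the differential equation at the terminal time.

The proof in \cite{DGHJKL} does address it, and has five parts. The marginals are identified through a diffusion and its Fokker--Planck equation. The velocity is extended to $t=0$ by an expansion involving third moments. Its Jacobian is bounded below near $t=1$ by semi-log-convexity and the Cram{\'e}r--Rao inequality. The posterior of a Gaussian mixture is computed separately. Finally, the upper bounds are compared and integrated in three regimes. The method is extended to other interpolations in \cite{GHJ}. In our proof the first part becomes Liouville's formula, the next three are not needed, and the last becomes the single integral \eqref{eq:integral}. The only step we add is Proposition \ref{prop:interior}. The target is never approximated.

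The rescaling that leads to \eqref{eq:intro} is known in the numerical analysis of diffusion models. It is the data-prediction form of \cite{Lu} and one of the scale-time transformations of \cite{Sha}. Wan, Wang, Mishne and Wang \cite{WWMW} work with the reciprocal time $1/s$, including for Gaussian-smoothed targets. They prove well-posedness of flow matching on $[0,1)$ under a second moment condition, and convergence of trajectories under further assumptions. Combining an upper bound on a Jacobian matrix with knowledge of its determinant is a familiar device for the Monge--Amp{\`e}re equation. We are not aware of an earlier use of it to continue the flow to time $1$.

\subsection{Notations}
We write $\phi$ for the density of $\gamma_d$, $B(x,\delta)$ for an open Euclidean ball, $\|\cdot\|_{\op}$ for the operator norm, and $\preceq$ for the order on symmetric matrices. The symbol $\nabla$ acts on the space variable, and a dot denotes a derivative in $t$. The target is a probability measure $\nu(\diff x)=p(x)\diff x$ on $\R^d$, and $\Omega$ is the interior of its support. For $t\in[0,1]$, let $q_t$ be the density of $tX+\sqrt{1-t^2}\,G$, where $X\sim\nu$ and $G\sim\gamma_d$ are independent. Thus $q_0=\phi$, $q_1=p$, and $q_t\,\diff x\to\nu$ weakly as $t\uparrow1$.

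\section{Main results}

We begin with the class of targets.

\begin{definition}
Let $\kappa\in\R$. We call $\nu$ \emph{$\kappa$-semi-log-concave} if $\supp(\nu)$ is convex and $p=e^{-U}\mathbf 1_\Omega$, where $U\in C^2(\Omega)$ and $\nabla^2U\succeq\kappa\Id$ on $\Omega$.
\end{definition}

\begin{assumption}\label{ass}
Fix $D\in(0,\infty]$ with $\mathrm{diam}(\supp(\nu))\le2D$. At least one of the following holds:
\begin{itemize}
\item[(i)] $\nu$ is $\kappa$-semi-log-concave with $\kappa>0$;
\item[(ii)] $\nu$ is $\kappa$-semi-log-concave with $\kappa\le0$, and $D<\infty$;
\item[(iii)] $\nu=N(0,\sigma^2\Id)*\rho$, where $\sigma>0$ and the probability measure $\rho$ is carried by a ball of radius $R$.
\end{itemize}
\end{assumption}

Under Assumption \ref{ass}, $p$ is bounded, it is positive and $C^2$ on $\Omega$, and $\nu$ has moments of all orders. This is clear in case (iii). In cases (i) and (ii) it follows from the inequality $U(y)\ge U(y_0)+\langle\nabla U(y_0),y-y_0\rangle+\frac\kappa2|y-y_0|^2$ for $y,y_0\in\Omega$.

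\begin{definition}[\cite{DGHJKL}]
The \emph{F{\"o}llmer flow} of $\nu$ is the solution of
\begin{equation}\label{eq:ivp}
\dot X_t(x)=V(t,X_t(x)),\qquad X_0(x)=x,\qquad t\in[0,1],
\end{equation}
where $V(0,x):=\E_\nu[X]$ and
\begin{equation}\label{eq:V}
V(t,x):=\frac1t\nabla\log\frac{q_t}{\phi}(x)=\frac{x+\nabla\log q_t(x)}{t},\qquad 0<t\le1.
\end{equation}
At $t=1$ the field is defined for $x\in\Omega$.
\end{definition}

In \cite{DGHJKL} the ratio $q_t/\phi$ is also written as $\int r(tx+\sqrt{1-t^2}z)\,\gamma_d(\diff z)$ with $r=p/\phi$. The two expressions agree because $|y-tx|^2-(1-t^2)|y|^2$ is symmetric in $x$ and $y$.

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumption \ref{ass}, problem \eqref{eq:ivp} has exactly one solution for every $x\in\R^d$, and this solution is $C^1$ on $[0,1]$. The map $X_1$ is a $C^1$ diffeomorphism from $\R^d$ onto $\Omega$, and $\gamma_d\circ X_1^{-1}=\nu$.
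\end{theorem}

\begin{theorem}[Lipschitz mapping]\label{thm:lip}
Under Assumption \ref{ass}-(i) or \ref{ass}-(ii), for every $x\in\R^d$,
\begin{equation}\label{eq:L}
\|\nabla X_1(x)\|_{\op}\le L:=
\begin{cases}
1/\sqrt\kappa & \text{if }\kappa D^2\ge1,\\[2pt]
D\exp\bigl(\frac{1-\kappa D^2}{2}\bigr) & \text{if }\kappa D^2<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[Gaussian mixtures]\label{thm:mix}
Under Assumption \ref{ass}-(iii), for every $x\in\R^d$,
\[
\|\nabla X_1(x)\|_{\op}\le\sigma\exp\Bigl(\frac{R^2}{2\sigma^2}\Bigr).
\]
\end{theorem}

\begin{remark}
The choice $D=\mathrm{diam}(\supp(\nu))/\sqrt2$ gives Theorems 2.4--2.6 of \cite{DGHJKL}. Their third moment assumption holds automatically, and their semi-log-convexity assumption $\nabla^2U\preceq\beta\Id$ is not used. That $D$ may be taken to be half the diameter is observed in the revised arXiv version of \cite{MS}.
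\end{remark}

\section{The F{\"o}llmer flow and its well-posedness}\label{sec:flow}

This section constructs the flow in three steps, whose proofs are in Appendix \ref{app:props}. Assumption \ref{ass} is in force throughout. In cases (i) and (ii) we set $\rho:=\nu$ and $\sigma:=0$, so that $\nu=N(0,\sigma^2\Id)*\rho$ in all cases. If several cases apply, any one of them may be chosen.

\subsection{The posterior mean flow}
For $(s,z)\in\R\times\R^d$, put
\[
f_s(z):=\int\phi(z-sy)\,\rho(\diff y),\qquad
\rho_{s,z}(\diff y):=\frac{\phi(z-sy)}{f_s(z)}\,\rho(\diff y),\qquad
m(s,z):=\int y\,\rho_{s,z}(\diff y).
\]
If $Y\sim\rho$, then $f_s$ is the density of $sY+G$ and $m$ is the right-hand side of \eqref{eq:intro}. Both are smooth in $(s,z)$, since the derivatives of $\phi$ are bounded and $\rho$ has all moments. From $\nabla\phi(z-sy)=(sy-z)\phi(z-sy)$ we get
\begin{equation}\label{eq:tweedie}
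\nabla\log f_s(z)=s\,m(s,z)-z,\qquad \nabla m(s,z)=s\,\Cov(\rho_{s,z}).
\end{equation}
For $s\ge0$ define
\[
\theta(s):=
\begin{cases}
s/\max\{D^{-2},\,\kappa+s^2\} & \text{in cases (i) and (ii)},\\
sR^2 & \text{in case (iii)},
\end{cases}
\qquad
\Lambda(s):=\exp\int_0^s\theta(u)\,\diff u .
\]

\begin{proposition}\label{prop:Z}
The problem $\partial_sZ_s=m(s,Z_s)$, $Z_0(x)=x$, has a unique solution on $[0,\infty)$. Each $Z_s$ is a $C^1$ diffeomorphism of $\R^d$, and
\[
\|\nabla Z_s\|_{\op}\le\Lambda(s),\qquad f_s(Z_s)\det\nabla Z_s=\phi .
\]
\end{proposition}

\subsection{The F{\"o}llmer flow via rescaling}
Set
\[
a_t:=\sqrt{1-t^2+\sigma^2t^2},\qquad s_t:=t/a_t,\qquad I:=\{t\in[0,1]:a_t>0\}.
\]
Thus $I=[0,1]$ in case (iii) and $I=[0,1)$ otherwise. Merging the two Gaussian terms shows that $tX+\sqrt{1-t^2}\,G$ has the law of $a_t(s_tY+G)$. In terms of densities,
\begin{equation}\label{eq:qf}
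q_t(x)=a_t^{-d}f_{s_t}(x/a_t),\qquad t\in I.
\end{equation}
The flows are related in the same way.

\begin{proposition}\label{prop:X}
The field $V$ is smooth on $I\times\R^d$, and the unique solution of \eqref{eq:ivp} on $I$ is $X_t=a_tZ_{s_t}$. Consequently, for $t\in I$, the map $X_t$ is a $C^1$ diffeomorphism of $\R^d$ with
\begin{equation}\label{eq:X}
\|\nabla X_t\|_{\op}\le a_t\Lambda(s_t),\qquad q_t(X_t)\det\nabla X_t=\phi,
\end{equation}
and it pushes $\gamma_d$ forward to $q_t\,\diff x$. In cases (i) and (ii), $a_t\Lambda(s_t)\to L$ as $t\uparrow1$.
\end{proposition}

\subsection{The terminal time}
Proposition \ref{prop:X} already covers Gaussian mixtures. In cases (i) and (ii) the velocity at time $1$ is regular only on $\Omega$, so we need to know that trajectories approach this set.

\begin{proposition}\label{prop:interior}
In cases (i) and (ii), for every $x\in\R^d$ there are times $t_n\uparrow1$ such that $X_{t_n}(x)$ converges to a point of $\Omega$.
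\end{proposition}

The three theorems then follow from the continuation theorem for ordinary differential equations; see Appendix \ref{app:thms}.

\begin{remark}
For bounded supports, a uniform Lipschitz bound on $V$ cannot take the place of Proposition \ref{prop:interior}. Let $\nu$ be uniform on $[-1,1]$, so that $U$ is constant on the support. For $s>0$ the measure $\rho_{s,z}$ concentrates at $1$ as $z\to+\infty$. By \eqref{eq:tweedie} and \eqref{eq:Vm} below, $\inf_x\partial_xV(t,x)=-t/(1-t^2)$, which is unbounded as $t\uparrow1$. Hence the Cram{\'e}r--Rao lower bound in \cite[Theorem B.3(2)]{DGHJKL} does not extend to this target, while Theorem \ref{thm:wp} covers it.
\end{remark}

\section{Applications}

The applications in \cite[Section 4]{DGHJKL} use the flow only through the existence of a Lipschitz map from $\gamma_d$ to $\nu$, so semi-log-convexity plays no role in them. We record the basic example, which also follows from \cite{MS}.

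\begin{corollary}
Let Assumption \ref{ass} hold, and let $C$ be the bound in Theorem \ref{thm:lip} or Theorem \ref{thm:mix}, as appropriate. For every bounded $\zeta\in C^1(\R^d)$ with bounded gradient,
\[
\mathrm{Var}_\nu(\zeta)\le C^2\int|\nabla\zeta|^2\,\diff\nu,\qquad
\mathrm{Ent}_\nu(\zeta^2)\le2C^2\int|\nabla\zeta|^2\,\diff\nu .
\]
\end{corollary}

Indeed, both inequalities hold for $\gamma_d$ with $C=1$ \cite{BGL}. Apply them to $\zeta\circ X_1$ and use $|\nabla(\zeta\circ X_1)|\le C\,|\nabla\zeta|\circ X_1$.

\section{Conclusion}

The well-posedness and the Lipschitz property of the F{\"o}llmer flow both follow from an upper bound on the posterior covariance. The passage to time $1$ uses only \eqref{eq:X} with a uniform Lipschitz bound, and the fact that $p$ is bounded, and positive and $C^2$ on $\Omega$. It makes no further use of convexity, so it may be useful for other targets whose posterior covariances can be estimated.

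\appendix

\section{Proof of Propositions \ref{prop:Z}, \ref{prop:X} and \ref{prop:interior}}\label{app:props}

\subsection{Classical tools}
We use one variance inequality, the Brascamp--Lieb inequality \cite[Theorem 5.1]{BL}.
\begin{itemize}
\item[(BL)] If a probability measure $\mu$ on $\R^d$ has density $e^{-\alpha|y|^2/2}F(y)$, where $\alpha>0$ and $F\ge0$ is log-concave, then $\Cov(\mu)\preceq\alpha^{-1}\Id$.
\end{itemize}
We also use the textbook theory of $\dot x=b(t,x)$, where $b$ and $\nabla b$ are continuous on an open set $E\subseteq\R\times\R^d$ \cite[Chapters II--V]{Har}.
\begin{itemize}
\item[(O1)] A unique maximal solution passes through each point of $E$. Towards either end of its interval of existence, its graph eventually stays outside any given compact subset of $E$.
\item[(O2)] The flow maps are $C^1$ diffeomorphisms between open sets. Along a solution, their Jacobian $J$ satisfies $\dot J=(\nabla b)J$ and $\frac{\diff}{\diff t}\det J=(\nabla\cdot b)\det J$.
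\item[(O3)] Suppose that $E=\R\times\R^d$ and $\|\nabla b(t,\cdot)\|_{\op}\le\theta(t)$ for $t\ge0$, with $\theta$ continuous. Then the flow from time $0$ to any $t\ge0$ maps $\R^d$ onto $\R^d$, and $\|J\|_{\op}\le\exp\int_0^t\theta$.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:Z}}
\begin{proof}
A random variable with values in an interval of length $2\ell$ has variance at most $\ell^2$. Since $\rho_{s,z}$ has the same support as $\rho$, this gives $\Cov(\rho_{s,z})\preceq R^2\Id$ in case (iii), and $\Cov(\rho_{s,z})\preceq D^2\Id$ in cases (i) and (ii). In the latter cases the density of $\rho_{s,z}$ is $e^{-(\kappa+s^2)|y|^2/2}$ times a log-concave function, so (BL) gives $\Cov(\rho_{s,z})\preceq(\kappa+s^2)^{-1}\Id$ whenever $\kappa+s^2>0$. By \eqref{eq:tweedie},
\[
0\preceq\nabla m(s,z)\preceq\theta(s)\Id,\qquad s\ge0 .
\]
Now (O1)--(O3) give every assertion except the last identity.

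Integrating $\partial_s\phi(z-sy)=-\nabla\cdot(y\,\phi(z-sy))$ against $\rho$ yields $\partial_sf_s+\nabla\cdot(f_sm)=0$. Hence, by (O2),
\[
\partial_s\bigl[f_s(Z_s)\det\nabla Z_s\bigr]
=\bigl(\partial_sf_s+\langle\nabla f_s,m\rangle+f_s\,\nabla\cdot m\bigr)(Z_s)\,\det\nabla Z_s=0 .
\]
At $s=0$ the quantity in square brackets equals $\phi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:X}}
\begin{proof}
We have $t\,a_t\dot a_t=a_t^2-1$, and therefore $\dot s_t=a_t^{-3}$. For $t\in I\setminus\{0\}$, inserting \eqref{eq:qf} and \eqref{eq:tweedie} in \eqref{eq:V} gives
\begin{equation}\label{eq:Vm}
V(t,x)=\frac1t\Bigl[x-\frac{x}{a_t^2}+\frac{s_t}{a_t}\,m\Bigl(s_t,\frac{x}{a_t}\Bigr)\Bigr]
=\frac{\dot a_t}{a_t}\,x+a_t\dot s_t\,m\Bigl(s_t,\frac x{a_t}\Bigr).
\end{equation}
The last expression is smooth on $I\times\R^d$. At $t=0$ it equals the mean of $\rho$, which is $\E_\nu[X]=V(0,x)$. By the chain rule $a_tZ_{s_t}$ solves \eqref{eq:ivp} on $I$, and it is the only solution because $V$ is smooth. Proposition \ref{prop:Z} and \eqref{eq:qf} give \eqref{eq:X}, and the change of variables formula gives the push-forward.

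In cases (i) and (ii), substitute $v=\kappa+u^2$ in the definition of $\Lambda$. As soon as $\kappa+s^2\ge D^{-2}$,
\begin{equation}\label{eq:integral}
2\log\Lambda(s)=\int_\kappa^{\kappa+s^2}\frac{\diff v}{\max\{D^{-2},v\}}=
\begin{cases}
\log\bigl((\kappa+s^2)/\kappa\bigr) & \text{if }\kappa D^2\ge1,\\
1-\kappa D^2+\log\bigl(D^2(\kappa+s^2)\bigr) & \text{if }\kappa D^2<1.
\end{cases}
\end{equation}
That is, $\Lambda(s)=L\sqrt{\kappa+s^2}$. So for $t$ near $1$ we have $a_t\Lambda(s_t)=L\sqrt{\kappa(1-t^2)+t^2}$, which tends to $L$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:interior}}
\begin{proof}
Let $t$ range over $[1/2,1)$. Then $q_t\le2^d\|p\|_\infty$, and by Proposition \ref{prop:X} there is a $K<\infty$ with $\|\nabla X_t\|_{\op}\le K$ for all such $t$. Consider
\[
g_t:=\phi^2\circ X_t^{-1},
\]
which is constant along trajectories. Let $w=X_t(\xi)$ and $A=\nabla X_t(\xi)$, so that $\phi(\xi)=q_t(w)\det A$ by \eqref{eq:X}. Note that $\|A^{-1}\|_{\op}\det A$ is the product of the $d-1$ largest singular values of $A$. Since $\phi(\xi)\le1$ and $|\xi|\phi(\xi)\le1$, we obtain
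\begin{align*}
g_t(w)&\le\phi(\xi)\le K^dq_t(w),\\
|\nabla g_t(w)|&\le2|\xi|\phi(\xi)^2\|A^{-1}\|_{\op}\le2q_t(w)\,\|A^{-1}\|_{\op}\det A\le2^{d+1}\|p\|_\infty K^{d-1}=:M .
\end{align*}
Fix $x$. As $g_t(X_t(x))=\phi(x)^2$, these two bounds show that
\begin{equation}\label{eq:ball}
q_t\ge c\quad\text{on }B(X_t(x),\delta),\qquad\text{where}\quad c:=\frac{\phi(x)^2}{2K^d},\quad\delta:=\frac{\phi(x)^2}{2M}.
\end{equation}
The measures $q_t\,\diff x$ have uniformly bounded second moments, so \eqref{eq:ball} forces $X_t(x)$ to stay bounded. Choose $t_n\uparrow1$ such that $X_{t_n}(x)$ converges, say to $y$. For every continuous $\psi\ge0$ with compact support in $B(y,\delta)$, \eqref{eq:ball} gives
\[
\int\psi\,\diff\nu=\lim_{n\to\infty}\int\psi(w)\,q_{t_n}(w)\,\diff w\ge c\int\psi(w)\,\diff w .
\]
Hence $B(y,\delta)\subseteq\supp(\nu)$, and so $y\in\Omega$.
\end{proof}

\section{Proof of Theorems \ref{thm:wp}, \ref{thm:lip} and \ref{thm:mix}}\label{app:thms}

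\begin{proof}
In case (iii) we have $I=[0,1]$ and $\Omega=\R^d$. Proposition \ref{prop:X} gives Theorem \ref{thm:wp}, together with the bound $a_1\Lambda(s_1)=\sigma\Lambda(1/\sigma)=\sigma\exp(R^2/(2\sigma^2))$ of Theorem \ref{thm:mix}.

Consider cases (i) and (ii). We first check that $V$ and $\nabla V$ are jointly continuous at $(1,y)$ for each $y\in\Omega$. For $0<t<1$,
\[
q_t(x)=t^{-d}(p*\phi_\varepsilon)(x/t),\qquad\varepsilon=\sqrt{1-t^2}/t,
\]
where $\phi_\varepsilon$ is the density of $N(0,\varepsilon^2\Id)$. Using a cutoff, write $p=p_1+p_2$, where $p_1\in C_c^2(\R^d)$ and $p_2\in L^1(\R^d)$ vanishes near $y$. As $\varepsilon\to0$, we have $p_1*\phi_\varepsilon\to p_1$ in $C^2$. Also $p_2*\phi_\varepsilon\to0$ in $C^2$ near $y$, because $\phi_\varepsilon$ and its derivatives tend to $0$ uniformly away from the origin. Since $p(y)>0$, the continuity follows from \eqref{eq:V}.

Set $V(t,\cdot):=V(0,\cdot)$ for $t<0$ and $V(t,\cdot):=V(1,\cdot)$ for $t>1$. Then $V$ and $\nabla V$ are continuous on the open set
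\[
E:=\bigl((-\infty,1)\times\R^d\bigr)\cup(\R\times\Omega).
\]
By Proposition \ref{prop:X}, the maximal solution through $(0,x)$ exists on $[0,1)$. By Proposition \ref{prop:interior}, its graph accumulates at a point $(1,y)\in E$. By (O1) it therefore continues past $t=1$. This gives a $C^1$ solution on $[0,1]$ with $X_1(x)\in\Omega$. Any other solution agrees with it on $[0,1)$, and hence at $1$ by continuity.

By (O2), $X_1$ is a $C^1$ diffeomorphism from $\R^d$ onto an open subset of $\Omega$. This subset is all of $\Omega$, because the solution through any point of $\{1\}\times\Omega$ exists at some time $t\in(0,1)$, and $X_t$ maps onto $\R^d$.

Finally, $X_t\to X_1$ pointwise as $t\uparrow1$. Since $X_t$ pushes $\gamma_d$ forward to $q_t\,\diff x$ and is $a_t\Lambda(s_t)$-Lipschitz, $X_1$ pushes $\gamma_d$ forward to $\nu$ and is $L$-Lipschitz. As $X_1$ is $C^1$, the bound \eqref{eq:L} holds at every point.
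\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr{\'e}kopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{BP} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. \emph{Electron. Commun. Probab.}, 30, article no.~71, 2025.

\bibitem{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CEP} S.~Chewi, K.~Eichinger and A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383, 2026.

\bibitem{DGHJKL} Y.~Dai, Y.~Gao, J.~Huang, Y.~Jiao, L.~Kang and J.~Liu. Lipschitz transport maps via the F{\"o}llmer flow. arXiv:2309.03490, 2023.

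\bibitem{GHJ} Y.~Gao, J.~Huang and Y.~Jiao. Gaussian interpolation flows. \emph{J. Mach. Learn. Res.}, 25(253):1--52, 2024.

\bibitem{Har} P.~Hartman. \emph{Ordinary Differential Equations}, second edition. SIAM, 2002.

\bibitem{KM} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354:827--862, 2012.

\bibitem{Lu} C.~Lu, Y.~Zhou, F.~Bao, J.~Chen, C.~Li and J.~Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.

\bibitem{MSB} D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. arXiv:2111.11521, 2021.

\bibitem{MS} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2023. Revised version: arXiv:2201.01382.

\bibitem{Nee} J.~Neeman. Lipschitz changes of variables via heat flow. arXiv:2201.03403, 2022.

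\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.

\bibitem{Sha} N.~Shaul, J.~Perez, R.~T.~Q. Chen, A.~Thabet, A.~Pumarola and Y.~Lipman. Bespoke solvers for generative flow models. arXiv:2310.19075, 2023.

\bibitem{Ste} A.~St{\'e}phanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

\bibitem{WWMW} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.

\end{thebibliography}

\end{document}
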